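# Size and Power of an LM Type Specification Test with Inverse Squared Residual Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives the asymptotic behavior of the feasible GLS series specification test that weights each observation by its inverse squared OLS residual. Korolev (2019) found in simulations that this test is undersized and nearly powerless. I show that it tests whether the Hilbert transform of the conditional error density vanishes at zero, and that its effective sample size is the number $k$ of series terms. With symmetric errors and a relatively small null model, the statistic converges to $N(0,1/2)$ for every basis. With skewed errors, the probability of rejecting a true model can tend to one. With normal errors and splines, the exact detection boundary is $k^{-1/4}$. Finally, every regular alternative gives the statistic the same asymptotic distribution as some correctly specified model, so no choice of critical values repairs the test.

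## 1 Introduction

A researcher facing heteroskedasticity of unknown form can use the squared OLS residuals in two ways. She can put them inside a sandwich variance estimate, as in White (1980), or invert them and run feasible generalized least squares (FGLS).

Korolev (2019) compares these choices for series specification tests of semiparametric models. He proves that the sandwich statistic is asymptotically standard normal. For the FGLS statistic, which he takes from Gupta (2018), he notes that no theory is available and reports poor performance in simulations. The weights are inconsistent, but this does not tell us what the statistic converges to or which hypothesis it tests.

In this paper I answer both questions, under essentially the growth condition on $k$ that Korolev uses for his own test. Let $\eta$ be the population residual from the null model. The FGLS statistic responds to the principal value
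$$H(x)=\mathrm{p.v.}\,E[1/\eta\mid X=x]$$
and not to $E[\eta\mid X=x]$. For splines, its noncentrality is of order $k$ times the squared norm of the series projection of $H$. The sample size $n$ does not enter. There are four consequences.

1. With symmetric errors, the nominal 5% test has limiting size 1.0%, provided the null model has $o(k)$ terms.
2. With centered $\chi^2_8$ errors, for example, its size tends to one.
3. With normal errors, departures from the null of uniform order $n^{-1/12}$ go undetected for every admissible basis and every admissible $k$.
4. For any nonrandom critical values, the power against a regular alternative asymptotically equals the rejection probability under some true null with bounded errors.

The closest theoretical work is Boot and Ligtenberg (2025). They study the continuous updating statistic at the true parameter with many symmetric moment conditions. Using the sign argument of Efron (1969), they obtain a normal limit whose conditional variance is reduced by the sum of squared leverages. Li, Pan and Zhou (2026) use the same representation for Hotelling's statistic with i.i.d. entries, and also treat asymmetric entries with finite variance. I borrow this representation. Their results do not cover the present problem: here the moment vectors have no mean, need not be symmetric, and have a pole at an estimated residual. The residuals that matter are much smaller than the estimation error, so they cannot be replaced by the errors through a Taylor expansion.

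In one dimension, self-normalized sums with Cauchy tails go back to Logan et al. (1973). The constant $1/2$ has a scalar counterpart in the expected ratio of a sum of squares to a squared sum (Albrecher and Teugels, 2007). Fuller and Rao (1978) and Carroll and Cline (1988) study weights estimated from a few replicates. Ding (2024, Problem 19.8) poses the validity of the estimator with inverse squared residual weights as an exercise. I know of no earlier limit theory for the test.

Section 2 gives a motivating example, Section 3 defines the statistic, Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 A Motivating Example

Consider testing $E[Y]=0$ without regressors. The sandwich and FGLS statistics are
$$\frac{(\sum_i Y_i)^2}{\sum_i Y_i^2}\qquad\text{and}\qquad\frac{(\sum_i 1/Y_i)^2}{\sum_i 1/Y_i^2}.$$
If $Y$ has a smooth positive density near zero, then $n^{-1}\sum_i1/Y_i$ has a Cauchy limit centered at $\mathrm{p.v.}\,E[1/Y]$, and $n^{-2}\sum_i1/Y_i^2$ has a positive stable limit. The second statistic is therefore $O_p(1)$ whether or not the null holds. Its randomness comes from the few observations nearest zero. With $k$ series terms, about $k$ observations play this role.

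## 3 The Model and Test Statistic

### 3.1 The Model and Series Estimators

For each $n$, let $(Y_i,X_i)$, $i\le n$, be i.i.d. with
$$Y_i=g(X_i)+\varepsilon_i,\qquad E[\varepsilon_i\mid X_i]=0.$$
The distribution may change with $n$. The null model is approximated by $m$ series terms $W_i=W(X_i)$, and every linear combination of these terms satisfies the null. The alternative adds $r$ terms $Z_i$. Let $P_i=(W_i',Z_i')'$ and $k=m+r$.

The statistic depends only on the spans of $W$ and $P$, so I normalize $E[P_iP_i']=I_k$. Define
$$\beta^*=E[W_iY_i],\qquad \Delta(x)=g(x)-W(x)'\beta^*,\qquad \eta_i=\varepsilon_i+\Delta(X_i).$$
Let $\tilde\beta$ and $\tilde\varepsilon$ be the coefficients and residuals from OLS of $Y$ on $W$, and let $\tilde\Sigma=\mathrm{diag}(\tilde\varepsilon_i^2)$.

### 3.2 The Test Statistic

Let $\hat e$ be the restricted FGLS residuals, so that $W'\tilde\Sigma^{-1}\hat e=0$, as in Korolev (2019, Section 4.4). The statistic, in the form reported there, is
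$$\xi_G=\hat e'\tilde\Sigma^{-1}Z\big(Z'\tilde\Sigma^{-1}Z-Z'\tilde\Sigma^{-1}W(W'\tilde\Sigma^{-1}W)^{-1}W'\tilde\Sigma^{-1}Z\big)^{-1}Z'\tilde\Sigma^{-1}\hat e,\qquad t_G=\frac{\xi_G-r}{\sqrt{2r}}.$$
The test rejects when $t_G$ exceeds the normal quantile $z_{1-\alpha}$.

For $e\in\mathbb R^n$, let $S(e)=\sum_iP_i/e_i$ and $V(e)=\sum_iP_iP_i'/e_i^2$. A subscript $W$ denotes the block corresponding to $W$. Partitioned inversion gives $\xi_G=\xi(\tilde\varepsilon)$, where
$$\xi(e)=S(e)'V(e)^{-1}S(e)-S_W(e)'V_W(e)^{-1}S_W(e).$$

## 4 Asymptotic Theory

Throughout, $c$ and $C$ are positive constants that do not depend on $n$, and matrix norms are operator norms. I write $A_n\gtrsim_p a_n$ if for each $\tau>0$ some $c>0$ satisfies $\liminf\Pr(A_n\ge ca_n)\ge1-\tau$. If also $A_n=O_p(a_n)$, I write $A_n\asymp_p a_n$.

### 4.1 A General Expansion

Let $\zeta=\sup_x\|P(x)\|$ and $\zeta_W=\sup_x\|W(x)\|$.

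**Assumption 1.** $k\to\infty$, $\limsup m/k<1$, and $\zeta k/\sqrt n\to0$.

**Assumption 2.** There are constants $a,C_0>0$ such that, for all $n$ and $x$, $E[\eta^2\mid X=x]\le C_0$ and the conditional law of $\eta$ has a density $f(u\mid x)$ on $[-a,a]$. On that interval, $C_0^{-1}\le f\le C_0$ and $f$ is $C_0$-Lipschitz in $u$.

Assumption 2 covers both null and alternative models. It implies that
$$H(x)=\lim_{t\downarrow0}E[\eta^{-1}1\{|\eta|>t\}\mid X=x]$$
exists and is uniformly bounded. Let $b=E[P_iH(X_i)]$ and $\rho=\|b\|$. Thus $\rho$ is the $L^2$ norm of the projection of $H$ on the series terms.

Lower bounds on the noncentrality use one of two properties.

- The basis is *spread* if $\inf_x\|P(x)\|^2\ge ck$ and $m\log k/k\to0$.
- The basis is *local* if $\zeta^2\le Ck$, $\zeta_W^2=o(k)$, and the span of $P$ has a basis $B_1,\dots,B_k$ with $\Pr(B_j(X)\ne0)\le C/k$ and $c\|\gamma\|^2\le E(\sum_j\gamma_jB_j(X))^2\le C\|\gamma\|^2$ for all $\gamma$.

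Suppose $X$ has a density bounded above and below on a cube. Subject to the stated restrictions on $W$, tensor product power series are then spread, and tensor product splines with quasi-uniform knots are local.

**Theorem 1.** *Under Assumptions 1 and 2, there are constants $v_n\in[\frac12,\frac12+\frac m{k+m}]$ and, on an enlarged probability space, random variables $\Lambda_n\ge0$ and $N_n$ such that*
$$t_G=\sqrt{v_n}\,N_n+\frac{\Lambda_n}{\sqrt{2r}}+O_p\big(\sqrt{\Lambda_n/r}\big)+o_p(1).$$
*The conditional law of $N_n$ given $\Lambda_n$ converges in probability to $N(0,1)$. Moreover:*

*(a) For every basis, $\Lambda_n=O_p(\min\{k\|H\|_\infty^2,\ \zeta^2\rho^2\})$.*

*(b) For a local basis, $\Lambda_n\asymp_p k\rho^2$.*

*(c) For a spread basis with $\liminf\rho>0$, $\Lambda_n\gtrsim_p k/\log k$.*

### 4.2 Behavior under the Null

The last part of the next assumption is Korolev's condition on the approximation bias.

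**Assumption 3.** The law of $(\varepsilon,X)$ is fixed and $E[\varepsilon^2\mid X]\le C$. The conditional density $\varphi(\cdot\mid x)$ of $\varepsilon$ and its first two derivatives are uniformly bounded, and $\varphi(0\mid x)\ge c$. Finally, $n\inf_\beta\|g-W'\beta\|_\infty^2/\sqrt r\to0$.

Let $H_0(x)=\mathrm{p.v.}\,E[1/\varepsilon\mid X=x]$.

**Theorem 2.** *Let Assumptions 1 and 3 hold.*

*(a) If $H_0=0$, in particular if the errors are conditionally symmetric, then $t_G/\sqrt{v_n}\to_dN(0,1)$. If also $m/k\to0$, then*
$$t_G\to_d N(0,1/2),\qquad \Pr(t_G>z_{1-\alpha})\to1-\Phi(\sqrt2\,z_{1-\alpha}).$$

*(b) If $\liminf\|E[P_iH_0(X_i)]\|>0$ and the basis is local or spread, then $\Pr(t_G>z_{1-\alpha})\to1$.*

For a local or spread basis that can approximate every function in $L^2$, these cases are exhaustive. The limiting size of the nominal 5% test is then either 1.0% or 100%.

**Example 1.** Let $\varepsilon=\sigma(X)(G-4)$, where $2G\sim\chi^2_8$ is independent of $X$ and $c\le\sigma\le C$. The identity $u^3=(u-4)(u^2+4u+16)+64$ gives
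$$H_0(x)=\frac{22-64e^{-4}\mathrm{Ei}(4)}{6\sigma(x)}\approx-\frac{0.169}{\sigma(x)}.$$
Part (b) applies to any local or spread basis whose span contains the constants. This is so even if the errors are homoskedastic and the null model has an intercept.

### 4.3 Behavior under Alternatives

**Theorem 3.** *Let Assumption 1 hold. Suppose $\varepsilon\mid X\sim N(0,\sigma^2(X))$ with $c\le\sigma\le C$, and $\|\Delta\|_\infty\le C$.*

*(a) For every basis, if $k^{1/4}\|\Delta\|_\infty\to0$, then $t_G/\sqrt{v_n}\to_dN(0,1)$.*

*(b) Suppose the basis is local and the $L^2$ distance from $\Delta$ to the span of $P$ is $o(\|\Delta\|_2)$. Then $\Lambda_n\asymp_pk\|\Delta\|_2^2$, and*
$$\Pr(t_G>z_{1-\alpha})\to1\quad\text{if and only if}\quad k^{1/4}\|\Delta\|_2\to\infty.$$

Since $\zeta^2\ge k$, Assumption 1 forces $k=o(n^{1/3})$. Part (a) therefore covers all departures with $\|\Delta\|_\infty=O(n^{-1/12})$. By comparison, Korolev reports nontrivial power for the sandwich test at the rate $r^{1/4}/\sqrt n$. Replacing $n$ by $k$ in his rate gives the boundary in part (b).

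### 4.4 Other Critical Values

One might hope to rescue the test by recalibrating it. The next result rules this out.

**Theorem 4.** *Take any sequence of models satisfying Assumptions 1 and 2. There are correctly specified models $\bar Y=W'\beta^*+\bar\eta$ with the same regressors, where $E[\bar\eta\mid X]=0$, $|\bar\eta|\le C$, and $\bar\eta$ satisfies Assumption 2, whose statistics $\bar t_G$ satisfy*
$$\sup_{x\in\mathbb R}|\Pr(t_G>x)-\Pr(\bar t_G>x)|\to0.$$

The law of $\bar\eta$ depends on $n$ only through the law of $(\eta,X)$. The construction moves mass in the tails, as in Bahadur and Savage (1956). Here, however, the errors stay uniformly bounded, so the failure is specific to this statistic.

### 4.5 Discussion of the Results

Korolev's simulations use normal errors and $m/(k+m)\le0.24$. The range for $v_n$ then suggests a size between 1.0% and 2.8%, although this is only a rough guide at $k\le53$. Theorem 3 suggests that raising $n$ at a given $k$ does not raise power. Both predictions agree with his description of the results.

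The proofs also describe the estimator. The restricted FGLS and OLS coefficients differ by $V_W(\tilde\varepsilon)^{-1}S_W(\tilde\varepsilon)$. By Lemmas A.1, A.5 and A.7, this has norm $O_p(\zeta\sqrt{k\log k}/n)=o_p(n^{-1/2})$. The reweighting thus yields no first order efficiency gain.

## 5 Conclusion

Inverse squared residual weights turn a test of the conditional mean into a test of the conditional principal value of the reciprocal error, with effective sample size $k$. The results concern these weights only. They do not bear on Gupta's homoskedastic tests or on FGLS with smoothed variance estimates. The order of the noncentrality is exact for local bases, while for power series a factor $\log k$ separates my upper and lower bounds.

## Appendix: Proofs and Auxiliary Results

### A.1 Auxiliary Lemmas

I use three published results.

**(F1)** (Tropp, 2012, Theorem 1.1.) Let $M$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, with $\mu_-I\preceq EM\preceq\mu_+I$. Then $\Pr(\lambda_{\min}(M)\le\mu_-/2)\le ke^{-\mu_-/(8R)}$ and $\Pr(\|M\|\ge2\mu_+)\le ke^{-\mu_+/(8R)}$.

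**(F2)** (Mossel, O'Donnell and Oleszkiewicz, 2010, Theorem 2.1; Carbery and Wright, 2001, Theorem 8.) Let $Q$ be a multilinear polynomial of degree at most two with variance one. The *influence* of a variable is the sum of the squared coefficients of the terms containing it. If all influences are at most $\tau$, the distribution functions of $Q$ under independent Rademacher and standard normal inputs differ by at most $C\tau^{1/16}$. Under normal inputs, $\sup_x\Pr(|Q-x|\le t)\le C\sqrt t$.

**(F3)** (Daniels, 1945.) For $L\ge1$, with probability $1-1/L$ the $j$th smallest of $n$ independent uniforms on $[0,1]$ is at least $j/(Ln)$ for every $j$.

I also use the elementary bound, for vectors $x_i$ and scalars $e_i$,
$$\Big\|\sum_{i\in I}x_ie_i\Big\|^2\le\Big\|\sum_{i\in I}x_ix_i'\Big\|\sum_{i\in I}e_i^2.\tag{A.1}$$

Assumptions 1 and 2 hold in all lemmas. Write $S=S(\eta)$ and $V=V(\eta)$, and let $V_{-i}$ omit observation $i$. Put
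$$\nu=\frac{\zeta^2\log k}{n^2},\qquad\Lambda_P=n^2b'V^{-1}b,\qquad\Lambda_W=n^2b_W'V_W^{-1}b_W,\qquad\Lambda=\Lambda_P-\Lambda_W\ge0.$$
Assumption 1 gives $n\nu=o(k^{-2}\log k)$. All inverses exist with probability approaching one (w.p.a.1), and expressions containing them are set to zero otherwise.

Let $A$ have rows $P_i'/|\eta_i|$. Let $\Pi_P$ and $\Pi_W$ be the projections on the span of all its columns and of its first $m$ columns. Set $\Pi=\Pi_P-\Pi_W$, $h_i=(\Pi_P)_{ii}$, and $\mathcal A=\sigma(X_i,|\eta_i|:i\le n)$.

**Lemma A.1.** *For any sequence $t\in[k^{-3/2},a]$,*
$$\Big\|\sum_{|\eta_i|\le t}P_iP_i'\Big\|=O_p(nt),\qquad\Big\|\sum_{|\eta_i|>t}P_iP_i'/\eta_i^2\Big\|=O_p(n/t).$$
*W.p.a.1, the eigenvalues of $P'P/n$ lie in $[1/2,2]$ and $\|V^{-1}\|\le\max_i\|V_{-i}^{-1}\|\le C\nu$.*

**Lemma A.2.** *There are constants $v_n\in[\frac12,\frac12+\frac m{k+m}]$ with $r^{-1}\sum_{i\ne j}\Pi_{ij}^2=v_n+o_p(1)$.*

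**Lemma A.3.** *$\Lambda_P=O_p(\min\{k\|H\|_\infty^2,\zeta^2\rho^2\})$ and $\Lambda_W=O_p(\min\{m\|H\|_\infty^2,\zeta_W^2\rho^2\})$.*

**Lemma A.4.** *$\Lambda_P\gtrsim_pk\rho^2$ for a local basis, and $\Lambda_P\gtrsim_pk\rho^2/\log k$ for a spread basis.*

**Lemma A.5.** *$S'V^{-1}S=O_p(k)$. There are an $\mathcal A$-measurable vector $\omega$ and a Rademacher vector $\chi$ independent of $\mathcal A$ such that $\|\Pi\omega\|=\sqrt\Lambda+o_p(1)$ and*
$$\xi(\eta)=r+\Lambda+2\omega'\Pi\chi+\sum_{i\ne j}\Pi_{ij}\chi_i\chi_j+o_p(\sqrt k).\tag{A.2}$$

Call a random vector $e$ *close* to $\eta$ if
$$\|V^{-1/2}(S(e)-S)\|=o_p(1),\qquad\|V^{-1/2}(V(e)-V)V^{-1/2}\|=o_p(k^{-1/2}).$$

**Lemma A.6.** *If $e$ is close to $\eta$, then $\xi(e)=\xi(\eta)+o_p(\sqrt k)$.*

**Lemma A.7.** *On an enlarged probability space there is a vector $\eta^\circ$ such that $(X_i,\eta_i^\circ)_{i\le n}$ has the law of $(X_i,\eta_i)_{i\le n}$ and $\tilde\varepsilon$ is close to $\eta^\circ$.*

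### A.2 Proof of Theorem 1

By Lemmas A.6 and A.7, $\xi_G=\xi(\eta^\circ)+o_p(\sqrt k)$. Apply (A.2) to $\eta^\circ$, and set $\Lambda_n=\Lambda$ and
$$N_n=(2rv_n)^{-1/2}\sum_{i\ne j}\Pi_{ij}\chi_i\chi_j.$$

Given $\mathcal A$, the variance of $N_n$ is $1+o_p(1)$ by Lemma A.2. Its influences are $O(1/r)$ because $\sum_j\Pi_{ij}^2\le1$. By (F2), the signs may be replaced by standard normals. The matrix $\Pi-\mathrm{diag}(\Pi)$ has trace zero and norm at most one. Diagonalizing it and applying Lyapunov's theorem gives conditional asymptotic normality.

The term $\omega'\Pi\chi$ has conditional mean zero and standard deviation $\sqrt\Lambda+o_p(1)$. This proves the expansion.

Part (a) follows from Lemma A.3. That lemma also gives $\Lambda_W=o_p(k\rho^2)$ in case (b) and $\Lambda_W=O_p(m)=o_p(k/\log k)$ in case (c). Lemma A.4 completes both cases. ∎

### A.3 Proofs of Theorems 2 and 3

We have $H(x)=\mathcal H(\Delta(x),x)$, where
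$$\mathcal H(d,x)=\int_0^\infty\frac{\varphi(u-d\mid x)-\varphi(-u-d\mid x)}u\,du.$$
The integral over $[0,1]$ has $d$-derivative bounded by $2\|\varphi''\|_\infty$. The remainder equals $\int_{|e+d|>1}\varphi(e\mid x)(e+d)^{-1}de$, whose derivative is bounded by $2\|\varphi\|_\infty+1$. Hence $\|H-H_0\|_\infty\le C\|\Delta\|_\infty$.

*Theorem 2.* For any $R=g-W'\beta$ we have $\Delta=R-W'E[WR]$, so $\|\Delta\|_\infty\le(1+\zeta)\|R\|_\infty$. Assumptions 1 and 3 therefore give
$$\|\Delta\|_\infty=o(\zeta k^{1/4}/\sqrt n)=o(k^{-3/4}).$$
In particular, Assumption 2 holds for large $n$. In case (a), Theorem 1(a) gives $\Lambda_n=o_p(1)$. In case (b), $\liminf\rho>0$, so $k/\log k\lesssim_p\Lambda_n=O_p(k)$ and $t_G\to_p\infty$. ∎

*Theorem 3.* Assumption 2 holds, and
$$\mathcal H(d,x)=\frac2{\sqrt{2\pi}\,\sigma}\int_0^\infty e^{-(u^2+d^2)/(2\sigma^2)}\,\frac{\sinh(ud/\sigma^2)}u\,du.$$
The ratio $\mathcal H/d$ extends to a positive continuous function of $(d,\sigma)$. Thus $H\Delta\ge c\Delta^2$ and $|H|\le C|\Delta|$. Theorem 1(a) now gives part (a).

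For part (b), let $\Delta_P$ be the projection of $\Delta$ on the span of $P$. Then
$$\rho\|\Delta\|_2\ge E[H\Delta_P]\ge c\|\Delta\|_2^2-C\|\Delta\|_2\|\Delta-\Delta_P\|_2.$$
Also $\rho\le C\|\Delta\|_2$, so $\Lambda_n\asymp_pk\|\Delta\|_2^2$. If $k^{1/4}\|\Delta\|_2\to\infty$, then $t_G\to_p\infty$. Otherwise $\Lambda_n/\sqrt r$ is tight along a subsequence. Conditional normality of $N_n$ then keeps the acceptance probability away from zero along that subsequence. ∎

### A.4 Proof of Theorem 4

*Step 1. Construct the null model.* Let $a_1=a/2$, and define
$$\theta(x)=E[1/\eta\mid X=x,|\eta|>a_1],\qquad\mu(x)=-\frac{E[\eta1\{|\eta|\le a_1\}\mid X=x]}{\Pr(|\eta|>a_1\mid X=x)}.$$
Since $\Pr(|\eta|\ge3a/4\mid X)\ge c$, the function $\mu$ is bounded and $a_1|\theta|\le1-2\tau$ for a constant $\tau>0$.

For a large constant $M$, put
$$q=\frac{\mu-a_1^2\theta}{M-a_1^2/M},\qquad p=a_1\theta-\frac{a_1q}M.$$
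Then $|q|\le\tau$ and $|p|\le1-\tau$. Given $X$, let $U$ equal $\pm a_1$ with probabilities $(1-\tau\pm p)/2$ and $\pm M$ with probabilities $(\tau\pm q)/2$, independently of $\eta$. By construction, $E[U\mid X]=\mu$ and $E[1/U\mid X]=\theta$.

Set $\bar\eta=\eta$ if $|\eta|\le a_1$ and $\bar\eta=U$ otherwise. Then $\bar\eta$ is bounded, has conditional mean zero, and satisfies Assumption 2 on $[-a/4,a/4]$.

*Step 2. Compare the statistics.* The variable $1/\bar\eta_i-1/\eta_i$ is bounded and has mean zero given $X_i$. Hence $\|S(\bar\eta)-S\|^2=O_p(nk)$. Also $\|V(\bar\eta)-V\|\le C\|P'P\|=O_p(n)$. By Lemma A.1, $\bar\eta$ is close to $\eta$, so $\xi(\bar\eta)=\xi(\eta)+o_p(\sqrt k)$. By Lemma A.7, each of $\xi_G$ and $\bar\xi_G$ can therefore be coupled within $o_p(\sqrt k)$ of the polynomial $Q(\chi)$ on the right of (A.2).

*Step 3. Show that $Q$ does not concentrate.* The event $\|\Pi\omega\|^2\le Kk$ has probability arbitrarily near one for large $K$. On it, the set $I=\{i:|(\Pi\omega)_i|>k^{1/4}\}$ has at most $K\sqrt k$ elements.

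Condition on $\mathcal A$ and $\chi_I$. W.p.a.1, the remaining polynomial has variance at least $2\sum_{i\ne j}\Pi_{ij}^2-4|I|\ge ck$. Its linear coefficients $2(\Pi\omega)_i+2\sum_{j\in I}\Pi_{ij}\chi_j$ are $O(k^{1/4})$, so its influences are $O(\sqrt k)$. By (F2), for each $t>0$,
$$\limsup_n\sup_x\Pr(|Q-x|\le t\sqrt k)\le C\sqrt t.$$
Errors of order $o_p(\sqrt k)$ thus change the distribution function of $Q$ by $o(1)$ uniformly. ∎

### A.5 Proofs of Auxiliary Lemmas

**Proof of Lemma A.1.** For the first sum, use (F1) with $(R,\mu_+)=(\zeta^2,Cnt)$. For the second, use $(\zeta^2/t^2,Cn/t)$. In both cases $\mu_+/R\ge\sqrt k$ eventually. The bound on $P'P$ follows in the same way.

Now take $t_0=K\zeta^2\log k/n$ with $K>4C_0$. By (F1), $\sum_{|\eta_i|\le t_0}P_iP_i'\succeq(nt_0/C_0)I$ w.p.a.1. Deleting one term lowers the smallest eigenvalue by at most $\zeta^2=o(nt_0)$. Hence $V_{-i}\succeq c(n/t_0)I$ for all $i$. ∎

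**Proof of Lemma A.2.** W.p.a.1, $\sum_{i\ne j}\Pi_{ij}^2=r-F$, where $F=\sum_i\Pi_{ii}^2$.

Deleting row $i$ of $A$ weakly increases every other leverage, and the total increase is at most $h_i$. The same holds for the first $m$ columns. Thus deletion changes $F$ by at most $5h_i$. The Efron–Stein inequality gives $\mathrm{Var}(F)\le25E\sum_ih_i^2\le25k$.

To find $EF$, define $y_i\ge w_i\ge0$ by $y_i^2=P_i'V_{-i}^{-1}P_i$ and $w_i^2=W_i'(V_{-i})_W^{-1}W_i$. The Sherman–Morrison formula gives
$$h_i=\frac{y_i^2}{\eta_i^2+y_i^2},\qquad(\Pi_W)_{ii}=\frac{w_i^2}{\eta_i^2+w_i^2}.$$
Let $I_i$ indicate that $V_{-i}$ is invertible and $y_i\le1/k$. By Lemma A.1, all $I_i$ equal one w.p.a.1. Since $\sum_ih_i\le k$, inserting these indicators changes the expected sums below by $o(k)$. None of $I_i,y_i,w_i$ involves $\eta_i$.

Consider an integrand bounded by $y^2/(u^2+y^2)$ with $y\le1/k$. Replacing the conditional law of $\eta_i$ by $f(0\mid X_i)\,du$ on $\mathbb R$ changes its integral by $O(y^2\log(1/y))=o(y)$. Moreover,
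$$\int\frac{y^2\,du}{u^2+y^2}=\pi y,\qquad\int\Big(\frac{y^2}{u^2+y^2}-\frac{w^2}{u^2+w^2}\Big)^2du=\frac{\pi(y-w)^2}{2(y+w)}.$$

Write $\langle x\rangle=\pi\sum_iE[I_if(0\mid X_i)x_i]$. The traces of $\Pi_P$ and $\Pi_W$ give $\langle y\rangle=k+o(k)$ and $\langle w\rangle=m+o(k)$. Hence
$$EF=\tfrac12\big\langle(y-w)^2/(y+w)\big\rangle+o(k).$$
Since $(y-w)^2/(y+w)\le y-w$, this is at most $r/2+o(k)$. By Cauchy–Schwarz, it is at least $r^2/(2(k+m))+o(k)$. Take $v_n$ to be the point of the stated interval nearest to $1-EF/r$. ∎

**Proof of Lemma A.3.** Let $D=V+nI$ and $D_1=V_{-1}+nI$. Put $q=P_1'D_1^{-1}P_1$, so that $q\le\zeta^2/n\le a^2$ for large $n$. For a square integrable function $G$, define
$$\gamma=E[P_1G(X_1)],\qquad y=P_1'D_1^{-1}\gamma,\qquad\lambda=E[\gamma'D_1^{-1}\gamma]=E[G(X_1)y].$$
Exchangeability and the Sherman–Morrison formula give
$$\lambda\ge E[\gamma'D^{-1}VD^{-1}\gamma]=nE\frac{y^2\eta_1^2}{(\eta_1^2+q)^2}\ge cnE\frac{y^2}{\sqrt q}.$$
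The last step integrates over $|\eta_1|\le\sqrt q$, with the convention $0/0=0$. Cauchy–Schwarz gives $\lambda^2\le E[G^2\sqrt q]\,E[y^2/\sqrt q]$. Therefore
$$\lambda\le Cn^{-1}E[G(X_1)^2\sqrt q].\tag{A.3}$$

Similarly, $k\ge E\,\mathrm{tr}(D^{-1}V)=nE[q/(\eta_1^2+q)]\ge cnE\sqrt q$. Taking $G=H$ in (A.3) yields $n^2E[b'D_1^{-1}b]\le Ck\|H\|_\infty^2$.

Next take $G=\gamma'P$, where $\gamma$ is a unit top eigenvector of $ED_1^{-1}$. Then $E[\sqrt q\mid X_1]\le\zeta\sqrt\lambda$, and (A.3) gives $\|ED_1^{-1}\|=\lambda\le C\zeta^2/n^2$.

By Lemma A.1, $V^{-1}\preceq2D^{-1}\preceq2D_1^{-1}$ w.p.a.1. Markov's inequality proves the claim for $\Lambda_P$. The argument for $\Lambda_W$ is identical. ∎

**Proof of Lemma A.4.** Let $U_i=\min(|\eta_i|,a/2)$. Condition on all the $U_i$, and relabel so that $U_1\le\dots\le U_n$. Expectations in this proof are conditional. The $X_j$ remain independent, and their laws have densities at most $C$ relative to the law of $X$. In particular, $E[P_jP_j']\preceq CI$.

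Unconditionally, $\Pr(\min(|\eta|,a/2)\le u)\le Cu$. By (F3), $U_j\ge j/(Ln)$ for all $j$ with probability at least $1-C/L$.

Fix a small $\tau>0$ and let $N=\lfloor\tau k\rfloor$. I construct a vector $p$, depending only on $X_1,\dots,X_N$, such that
$$\|p\|\le C\rho,\qquad E\|p-b\|^2\le C\tau\rho^2,\qquad E(P_j'p)^2\le C\kappa\rho^2j/k\quad(j\le N).\tag{A.4}$$
Here $\kappa=0$ for a local basis and $\kappa=1$ for a spread basis.

Given (A.4), we have $b'p\ge\rho^2/2$ with probability at least $1-C\tau$. On the event above,
$$E[p'Vp]\le CL^2n^2\rho^2\Big(\frac{\kappa\log k}k+\frac1N\Big).$$
Since $\Lambda_P\ge n^2(b'p)^2/(p'Vp)$, Markov's inequality then proves the lemma.

*Local basis.* Write $b'P=\sum_l\gamma_lB_l$. Delete every term whose $B_l$ is nonzero at one of $X_1,\dots,X_N$, and call the result $p'P$. Each term is deleted with probability at most $CN/k$, so (A.4) holds.

*Spread basis.* I use successive projections, as in the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Let $Q_j=I-P_jP_j'/\|P_j\|^2$, $p=Q_1\cdots Q_Nb$, and $R_j=I-Q_1\cdots Q_{j-1}$. Independence and $\|I-EQ_l\|\le C/k$ give, for fixed $x$,
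$$E\|R_jx\|^2\le2x'(ER_j)x\le C(j/k)\|x\|^2.$$
Taking $j=N+1$ proves the second part of (A.4), and the first is immediate.

For the third, put $y=Q_{j+1}\cdots Q_Nb$. Since $P_j'Q_j=0$,
$$P_j'p=-P_j'R_jy+\frac{P_j'R_jP_j}{\|P_j\|^2}\,P_j'y.$$
The objects $R_j$, $P_j$ and $y$ are independent. Each term therefore has second moment at most $C\rho^2j/k$. ∎

**Proof of Lemma A.5.** Let $s_i=\mathrm{sign}(\eta_i)$ and $\omega_i=E[s_i\mid\mathcal A]$. Then $S=A's$ and $\xi(\eta)=\|\Pi s\|^2$. Given $\mathcal A$, the signs are independent.

Assumption 2 gives $|\omega_i|\le C|\eta_i|$. By dominated convergence, $E[\omega_i/|\eta_i|\mid X_i]=H(X_i)$. Hence $E\|A'\omega-nb\|^2\le Cnk$. Since $nk\nu\to0$, Lemma A.1 gives
$$\|\Pi_P\omega\|=\sqrt{\Lambda_P}+o_p(1),\qquad\|\Pi\omega\|=\sqrt\Lambda+o_p(1).$$
By Lemma A.3, $E[S'V^{-1}S\mid\mathcal A]\le k+\|\Pi_P\omega\|^2=O_p(k)$.

Given $\mathcal A$, couple each $s_i$ independently with a Rademacher $\chi_i$ so that they differ with probability $|\omega_i|/2$. The coordinates of $s-\omega-\chi$ are then independent and centered, with variances at most $2|\omega_i|$. Splitting at $|\eta_i|=k^{-2}$ gives, w.p.a.1,
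$$E\big[\|\Pi(s-\omega-\chi)\|^2\mid\mathcal A\big]\le2\sum_ih_i|\omega_i|\le\frac Ck+C\|V^{-1}\|\sum_{|\eta_i|>k^{-2}}\frac{\|P_i\|^2}{|\eta_i|}.$$
The last term is $O_p(\nu nk\log k)=o_p(1)$. Thus $\xi(\eta)=\|\Pi(\omega+\chi)\|^2+o_p(\sqrt k)$. Expanding the square gives (A.2). ∎

**Proof of Lemma A.6.** Since $S'V^{-1}S=O_p(k)$, replacing $S$ by $S(e)$ changes this form by $o_p(\sqrt k)$. Replacing $V$ by $V(e)$ then multiplies it by $1+o_p(k^{-1/2})$. The same holds for the $W$ block, because $x_W'V_W^{-1}x_W\le x'V^{-1}x$ and matrix inequalities pass to principal blocks. ∎

**Proof of Lemma A.7.** Let $\delta=k^{-2/5}$ and $J=\{i:|\eta_i|\le\delta\}$. I first make the OLS estimate conditionally independent of the errors in $J$, and then shift those errors without changing their law.

*Step 1. Decouple the estimate.* Fix a density $\psi$ supported in $[a/2,a]$ with $\sqrt\psi$ smooth. By Assumption 2, the conditional law of $\eta_i$ is a mixture that gives a constant weight $\pi_0>0$ to $\psi$. This is the splitting device of Nummelin (1978). Let $B$ be the set of observations drawn from $\psi$. For large $n$ it is disjoint from $J$.

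Let $\mathcal G$ be generated by the regressors, the sets $B$ and $J$, and the errors outside $B\cup J$. Given $\mathcal G$, the remaining errors are independent. Those in $B$ have density $\psi$. Those in $J$ have densities proportional to $f(\cdot\mid X_i)$ on $[-\delta,\delta]$, with distribution functions $F_i$ and means $\mu_i$.

Put
$$v=\sum_{i\in J}W_i(\eta_i-\mu_i),\qquad\gamma=W_B(W_B'W_B)^{-1}v.$$
We have $E\|v\|^2\le Cnk\delta^3$, and $W_B'W_B\succeq cnI$ w.p.a.1 by (F1). Hence $\|\gamma\|^2=O_p(k^{-1/5})$.

The squared Hellinger distance between $\psi$ and its translate by $x$ is at most $Cx^2$. The total variation distance between $\psi^{\otimes B}$ and its translate by $\gamma$ is therefore at most $C\|\gamma\|$. By maximal coupling given $(\mathcal G,\eta_J)$, there is a vector $\eta_B^\circ$ with conditional law $\psi^{\otimes B}$ that equals $\eta_B+\gamma$ w.p.a.1. Define
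$$T=(W'W)^{-1}\Big(\sum_{i\in B}W_i\eta_i^\circ+\sum_{i\in J}W_i\mu_i+\sum_{i\notin B\cup J}W_i\eta_i\Big),\qquad d_i=W_i'T.$$
Since $W_B'\gamma=v$, w.p.a.1 we have $T=\tilde\beta-\beta^*$ and $\tilde\varepsilon_i=\eta_i-d_i$. Given $\mathcal G'=\sigma(\mathcal G,\eta_B^\circ)$, the vector $T$ is fixed, while the errors in $J$ are still independent with laws $F_i$.

Because $E\|W'\eta\|^2\le Cnk$, we have $\|T\|^2=O_p(k/n)$. Hence
$$\max_i|d_i|=o_p(k^{-1/2})=o_p(\delta),\qquad\sum_{i\in J}d_i^2=O_p(k\delta).$$
From now on I identify $\tilde\varepsilon_i$ with $\eta_i-d_i$. I also work on the $\mathcal G'$-measurable event that $\max_i|d_i|$ is at most a small constant times $\delta$.

*Step 2. Rotate the small errors.* For $i\in J$, define $\eta_i^\circ$ by
$$F_i(\eta_i^\circ)=F_i(\eta_i)-F_i(d_i)+F_i(0)\pmod1.$$
Outside $B\cup J$, set $\eta_i^\circ=\eta_i$. Rotations preserve the uniform law, so $(X,\eta^\circ)$ has the law of $(X,\eta)$. Below, $S$, $V$ and Lemma A.1 refer to $\eta^\circ$.

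Let $e_i=\eta_i^\circ/\tilde\varepsilon_i-1$. Then
$$S(\tilde\varepsilon)-S=\sum_i\frac{P_ie_i}{\eta_i^\circ},\qquad V(\tilde\varepsilon)=\sum_i(1+e_i)^2\frac{P_iP_i'}{\eta_i^{\circ2}}.$$
There are three kinds of observation.

(i) $i\in J$ and no reduction modulo one occurs. Then
$$\int_0^{\eta_i^\circ}f(u\mid X_i)\,du=\int_0^{\tilde\varepsilon_i}f(u+d_i\mid X_i)\,du,$$
so Assumption 2 gives $|e_i|\le C|d_i|$.

(ii) $i\in J$ and a reduction occurs. Given $\mathcal G'$, this has probability at most $C|d_i|/\delta$. Both $|\eta_i|$ and $|\eta_i^\circ|$ are then within $C|d_i|$ of $\delta$. Hence $|\tilde\varepsilon_i|$ and $|\eta_i^\circ|$ lie in $[\delta/2,2\delta]$, and $|e_i|\le C$.

(iii) $i\notin J$. Then $|\eta_i^\circ|>\delta$, $|e_i|\le C$, and w.p.a.1 $|e_i|\le C(|d_i|+|\gamma_i|)/|\eta_i^\circ|$, where $\gamma_i=0$ outside $B$.

*Step 3. Bound the change in $V$.* Observations of kinds (ii) and (iii) have $|\eta_i^\circ|>\delta/3$. By Lemma A.1,
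$$\|V^{-1/2}(V(\tilde\varepsilon)-V)V^{-1/2}\|\le C\max_i|d_i|+O_p(\nu n/\delta)=o_p(k^{-1/2}).$$

*Step 4. Bound the change in $S$.* Let $t=k^{-6/5}$. For observations of kind (i) with $|\eta_i^\circ|\le t$, apply (A.1) to $x_i=V^{-1/2}P_i/\eta_i^\circ$. Their contribution to $V^{-1/2}(S(\tilde\varepsilon)-S)$ has squared norm at most
$$C\sum_{|\eta_i^\circ|\le t}d_i^2=O_p(kt)=o_p(1).$$

Since $\nu nk^{9/5}\to0$, it suffices to show that each remaining contribution to $S(\tilde\varepsilon)-S$ has squared Euclidean norm $O_p(nk^{9/5})$.

For kind (i) with $|\eta_i^\circ|>t$, (A.1) gives $O_p(n/t)\,O_p(k\delta)=O_p(nk^{9/5})$.

For kind (iii), $\sum e_i^2\le\|T\|^2O_p(n/\delta)+C\|\gamma\|^2=O_p(k/\delta)$. Thus (A.1) gives $O_p(nk/\delta^2)=O_p(nk^{9/5})$.

For kind (ii), let $u_i=(e_i/\eta_i^\circ)1\{i\text{ is of kind (ii)}\}$ for $i\in J$. Given $\mathcal G'$, these variables are independent, with $|u_i|\le C/\delta$ and $|E[u_i\mid\mathcal G']|\le C|d_i|/\delta^2$. Separating mean and variance,
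$$E\Big[\Big\|\sum_{i\in J}P_iu_i\Big\|^2\,\Big|\,\mathcal G'\Big]\le\frac C{\delta^4}\Big\|\sum_{i\in J}P_iP_i'\Big\|\sum_{i\in J}d_i^2+\frac C{\delta^2}\sum_{i\in J}\|P_i\|^2=O_p(nk/\delta^2).$$
This is again $O_p(nk^{9/5})$, so $\tilde\varepsilon$ is close to $\eta^\circ$. ∎
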